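# A sharp threshold for the nonsmooth Newton method on high-dimensional spheres

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

Equations built from minima of smooth functions arise in complementarity problems and in optimal control. The nonsmooth Newton method of Qi and Sun [16] is a standard way to solve them. Lageman, Helmke and Manton [14] carried it over to Riemannian manifolds, where it reads

$$x_{t+1}=\exp_{x_t}\big(-A_t^{-1}X(x_t)\big),\qquad A_t\in\nabla X(x_t).$$

They obtained superlinear convergence in some neighborhood of a regular zero of a semismooth vector field; see also [15].

For a large problem, the question is whether this neighborhood survives as the dimension grows. Semilocal theorems [14, 17] assume the uniform estimates that would decide this. The global rates of [1] concern a regularized method for minimization, and mesh independence [11] concerns discretizations of one fixed problem. For random data, the superlinear rates of [8] use fresh samples in every step.

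The test problem of [14] is the vector field $X(x)=(I-xx^\top)\min\{h_1(x),\dots,h_k(x)\}$ on $S^{n-1}$, with homogeneous polynomial maps $h_j$. In the experiments there, the regions of attraction grew with $k$ and shrank with $n$, and fast convergence was seen only inside a single smooth piece.

We show that this problem has a sharp threshold. Let the components of the $h_j$ be independent orthogonally invariant (Kostlan) Gaussian forms of degree $d$. Fix $k\ge2$ and $d\ge1$, and put

$$m_k=\mathbb E\,\min(g_1,\dots,g_k)^2,$$

where the $g_j$ are independent standard normal variables. With probability tending to one as $n\to\infty$, the following holds.

- If $d<m_k$, there are exactly two zeros. Around each, the iteration converges with two-step order at least $5/4$ on a ball whose radius does not depend on $n$. A bounded number of function evaluations reaches this ball (Theorem 7).
- If $d\ge m_k$, the largest radius of convergence, taken over *all* zeros, tends to zero. If $d>m_k$, the Newton step is moreover longer than any given constant at most points at a small fixed distance from any zero (Theorem 10).

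For smooth Gaussian fields, transitions in the mean number of zeros were found by Fyodorov [10]. Kivimae [13] treats typical numbers, and Touboul [19] treats mean numbers for neural networks. Our use of the Kac–Rice formula to prove that there are exactly two zeros follows the spin glass literature [4, 12]. The condition $d<m_k$ is the analogue of the stability criterion of [18]. These works do not treat minimum fields or Newton's method.

The proofs rest on three further ingredients: a comparison inequality for the Gaussian minimum, an analysis of two consecutive Newton steps, and a cancellation argument that forces the Jacobian determinant to change sign.

## 2 Random minimum vector fields on the sphere

We write $S=S^{n-1}$, $P_x=I-xx^\top$, $M=\min(g_1,\dots,g_k)$ and $m=m_k$. Positive constants $C,c$ never depend on $n$, and "w.h.p." means with probability tending to one. The letter $G$ denotes a square matrix of independent standard normal entries. For net arguments, and for concentration in Gauss space and on the rotation group, see [20].

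**Definition 1.** *Let $T=(T_{ij})_{i\le n,\,j\le k}$ be independent standard Gaussian tensors in $(\mathbb R^n)^{\otimes d}$, and let $h_{ij}(x)=\langle T_{ij},x^{\otimes d}\rangle$. The* **random minimum vector field** *$X$ is given by*

$$Y_i(x)=\min_j h_{ij}(x),\qquad \lambda(x)=x^\top Y(x),\qquad X(x)=Y(x)-\lambda(x)x .$$

A **mixture** is a row-stochastic $n\times k$ matrix $w$, and a **selection** is a mixture with entries $0$ and $1$. Put $h_w=(\sum_jw_{ij}h_{ij})_i$. We call $w$ **active** at $x$ if $h_w(x)=Y(x)$.

The generalized covariant derivative $\nabla X(x)$ of [14] is the convex hull of the limits of nearby covariant derivatives. Each of its elements has the form

$$\big(P_xDh_w(x)-\lambda(x)I\big)\big|_{x^\perp},\qquad w\text{ active at }x .$$

The field is **regular** at $x$ if all elements of $\nabla X(x)$ are invertible. A **Newton step** is a vector $-A^{-1}X(x)$ with $A\in\nabla X(x)$.

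**Definition 2.** *The* **radius of convergence** *$\varrho(x^*)$ of a zero $x^*$ is the supremum of all $r$ such that every nonsmooth Newton iteration starting in $B_r(x^*)$ is defined for all $t$ and converges to $x^*$.*

Let $\mathcal E$ be the event that $\sum_{i,j}\langle T_{ij},u_1\otimes\dots\otimes u_d\rangle^2\le C_0n$ for all unit vectors $u_1,\dots,u_d$. For large $C_0$, a net argument gives $\mathbb P(\mathcal E)\ge1-e^{-n}$. On $\mathcal E$, all $h_w$ and their derivatives are bounded by $C\sqrt n$ on the unit ball, and $\lambda$ is $C\sqrt n$-Lipschitz.

**Definition 3.** *The* **planted laws** *$\mathbb P^\pm$ of a pair $(x^*,T)$ are defined as follows. Draw independent standard normal variables $a=(a_{ij})$ and set $y_i=\min_ja_{ij}$, $R=|y|$ and $x^*=\pm y/R$. Then draw $T$ conditioned on $h_{ij}(x^*)=a_{ij}$ for all $i,j$.*

Under $\mathbb P^\pm$, the point $x^*$ is a zero with $\lambda(x^*)=\pm R$. Given $a$, the tangential gradients of the $h_{ij}$ at $x^*$ are independent with law $N(0,dP_{x^*})$. If $O=O(a)$ is a rotation with $Oe_1=x^*$, then the rotated tensors, which define $h_{ij}\circ O$, have the original law. In particular $\mathbb P^\pm(\mathcal E)=\mathbb P(\mathcal E)$.

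**Lemma 4.** *Almost surely $Y$ does not vanish on $S$. Let $\mathcal Z^\pm$ be the set of zeros of $X$ with $\pm\lambda>0$. For Borel functions $f\ge0$,*

$$\mathbb E\sum_{x\in\mathcal Z^\pm}f(x,T)=\mathbb E^\pm\big[|\Delta|\,f(x^*,T)\big],\qquad \Delta=\det\Big(-\frac{\nabla X(x^*)}{\lambda(x^*)}\Big).\tag{1}$$

*Given $a$, the variable $\Delta$ has the law of $\det(I-\sqrt d\,G/R)$, with $G$ of size $n-1$.*

**Proof.** For a selection $w$, the system $h_w=0$ consists of $n$ nondegenerate Gaussian equations in $n-1$ variables. Almost surely it has no solution.

We use the following form of the Kac–Rice formula [2, Ch. 6], [5, Sec. 13.2]. Let $H(y)\in\mathbb R^n$ be smooth in $y\in\mathbb R^n\setminus\{0\}$, affine in $T$, and nondegenerate for each $y$. Then

$$\mathbb E\sum_{H(y)=0}f=\int\mathbb E\big[f\,|\det DH(y)|\ \big|\ H(y)=0\big]\,p_{H(y)}(0)\,dy ,$$

where $p_{H(y)}$ is the density of $H(y)$.

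Take $H(y)=y-h_w(\pm y/|y|)$, whose zeros are the points $y=\lambda x$ with $h_w(x)=\lambda x$ and $\pm\lambda>0$. The matrix $DH=I-Dh_w(x)P_x/\lambda$ fixes $x$, so its determinant is that of its tangential block. Multiply $f$ by the indicator that $w$ is active, and sum over $w$. Ties have conditional probability zero. The variable $y$ and the unselected values together make up the array $a$, which gives (1). □

The next inequality is what makes the threshold depend on $M$ only through its second moment.

**Lemma 5.** *We have $m\ge1$, with equality only for $k=2$. For all $\theta\ge0$,*

$$\mathbb E\,e^{-\theta M^2}\le(1+2\theta m)^{-1/2}.\tag{2}$$

*Moreover $k2^{1-k}\le m^{-1/2}$.*

**Proof.** Let $\tau=\tau(u)=\mathbb P(g_1^2\le u)$. The density of $M^2$ relative to that of $g_1^2$ is

$$k2^{-k}\big((1+\tau)^{k-1}+(1-\tau)^{k-1}\big)=k2^{1-k}\prod_l(1+c_l\tau^2),\qquad c_l>0 .$$

The factorization holds because all roots of this polynomial in $\tau$ are nonzero and purely imaginary. The ratio is constant for $k=2$ and strictly increasing for $k\ge3$. This proves the first claim.

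In polar coordinates,

$$\tau(u)^2=\frac4\pi\int_0^{\pi/4}\big(1-e^{-u/(2\cos^2\alpha)}\big)\,d\alpha ,$$

so $\tau^2$ is concave. Hence the ratio of the density $p_1$ of $M^2$ to the density $p_2$ of $mg_1^2$ is log-concave, and $\{p_1\ge p_2\}$ is an interval.

By convexity there is an affine function $\ell$ with $e^{-\theta u}\le\ell(u)$ on this interval and $e^{-\theta u}\ge\ell(u)$ off it. The two laws have equal mass and equal mean. Therefore

$$\int e^{-\theta u}(p_1-p_2)=\int(e^{-\theta u}-\ell)(p_1-p_2)\le0 ,$$

which is (2). The last claim follows by multiplying (2) by $\sqrt{2\theta}$ and letting $\theta\to\infty$. □

Put $s=R^2/(dn)$, $W=\mathbb E^\pm[\Delta^2\mid a]^{1/2}$ and $\psi(u)=\frac12(u-1-\log u)$. For any property $\mathcal B$ of a pair $(x,T)$, formula (1) and the Cauchy–Schwarz inequality give

$$\mathbb P\big(\text{some }x\in\mathcal Z^\pm\text{ has property }\mathcal B\big)\le\mathbb E^\pm\big[|\Delta|\,1_{\mathcal B}\big]\le\mathbb E\big[W\,\mathbb P^\pm(\mathcal B\mid a)^{1/2}\big].\tag{3}$$

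**Lemma 6.**

(a) *If $s>1$, then $W^2\le\min\{n,s/(s-1)\}$. If $s\le1$, then $W^2\le3ns\,e^{2n\psi(s)}$.*

(b) *Always $\mathbb EW\le e^{Cn}$. If $d=1$, then $\mathbb EW\le Cn^{3/2}$.*

(c) *If $d<m$ and $\mathbb P^\pm(\mathcal B)\to0$, then the right side of (3) tends to zero.*

**Proof.** Distinct principal minors of $G$ are orthogonal in $L^2$, and a minor of order $j$ has second moment $j!$. With $N=n-1$ this gives

$$W^2=\sum_{j=0}^N\frac{N!}{(N-j)!}(sn)^{-j}\le N!\,(sn)^{-N}e^{sn}.$$

Part (a) follows from the geometric series and Stirling's formula.

Suppose that $\beta=d/m\le1$. For $u\le1$, (2) and Chernoff's bound give

$$\mathbb P(s\le u)\le e^{-n\psi(\beta u)}\le e^{-n\psi(u)-n\psi(\beta)} .$$

Summing (a) over the slices $e^{-(j+1)/n}<s\le e^{-j/n}$ yields

$$\mathbb E[W;\,s\le1]\le Cn^{3/2}e^{-n\psi(\beta)}.\tag{4}$$

This proves (b) for $d=1$. For fixed $R$, passing from degree $1$ to degree $d$ multiplies $W^2$ by at most $d^n$, which proves the rest of (b).

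For (c), fix $s_0\in(1,m/d)$. On $\{s\ge s_0\}$ the variable $W$ is bounded. The event $\{1<s<s_0\}$ has exponentially small probability, and $W\le\sqrt n$ there. The remaining part is covered by (4). □

## 3 The nonsmooth Newton iteration below the threshold

**Theorem 7.** *Let $X$ be the random minimum vector field, with fixed $k\ge2$ and $d<m_k$. There are constants $r,C>0$ and $t_0\in\mathbb N$, depending only on $k$ and $d$, such that the following statements hold w.h.p.*

(i) *$X$ has exactly two zeros, $x^+\in\mathcal Z^+$ and $x^-\in\mathcal Z^-$.*

(ii) *For either zero $x^*$, every nonsmooth Newton iteration starting in $B_r(x^*)$ is defined for all $t$. Its steps $v_t$ and errors $\delta_t=\operatorname{dist}(x_t,x^*)$ satisfy*

$$|v_t|\le C\delta_t,\qquad\delta_{t+1}\le C\delta_t,\qquad\delta_{t+2}\le C\delta_t^{5/4}\le\delta_t/2 .$$

(iii) *From a starting point chosen independently of $T$, the map $x\mapsto\pm Y(x)/|Y(x)|$ leads into $B_r(x^\pm)$ after $t_0$ iterations.*

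Thus both zeros are found to accuracy $\varepsilon$ by $O(1)$ evaluations of $Y$ followed by $O(\log\log(1/\varepsilon))$ Newton steps, uniformly in $n$. The proof needs two lemmas.

**Lemma 8.** *Let $0<\theta_1<\theta_0<1$, and let $G$ have size $n-1$. With probability at least $1-Ce^{-cn}$,*

$$\|(I-\theta G/\sqrt n)^{-1}\|\le C\quad\text{for all complex }|\theta|\le\theta_0 .$$

*Furthermore, $\sup_{|\theta|\le\theta_1}\big|\operatorname{tr}[(I-\theta G/\sqrt n)^{-1}-I]\big|$ is bounded in probability.*

**Proof.** Bai and Yin [3] proved that $\limsup_n\|(G/\sqrt n)^j\|\le j+1$ almost surely, for each fixed $j$. Choose $j$ with $(j+2)\theta_0^j\le1/2$. The Neumann series then bounds $\min_{|\theta|\le\theta_0}\sigma_{\min}(I-\theta G/\sqrt n)$ below by a constant w.h.p. This minimum is $n^{-1/2}$-Lipschitz in $G$, so Gaussian concentration gives the first claim.

As in [7], consider $f(\theta)=\det(I-\theta G/\sqrt n)$. Since $\mathbb E|f(\theta)|^2\le(1-|\theta|^2)^{-1}$, its supremum on $|\theta|\le\theta_0$ is bounded in probability. W.h.p. it has no zero there, and $f(0)=1$. The trace in question equals $-\theta f'/f$. The second claim therefore follows from the Borel–Carathéodory inequality for $\log f$. □

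We now work under $\mathbb P^\pm$. Write $P=P_{x^*}$ and $\lambda^*=\lambda(x^*)$, and let $w^*$ be the selection active at $x^*$. Put

$$J_w=Dh_w(x^*)P/\lambda^*,\qquad B_w=I-J_w,\qquad B=B_{w^*}.$$

Let $h_j$ and $J_j$ correspond to the selection that takes the index $j$ in every row. Let $\gamma_i$ be the gap between the two smallest entries in row $i$ of $a$.

**Lemma 9.** *Let $d<m$. There are $\varepsilon_0,C>0$ such that w.h.p. under $\mathbb P^\pm$:*

(a) *$\|B_w^{-1}\|\le C$ for every mixture $w$ that differs from $w^*$ in at most $\varepsilon_0n$ rows;*

(b) *$\#\{i:\gamma_i\le t\}\le Cnt^{6/7}$ for all $t>0$;*

(c) *for all $j$ and $q$, every $q\times q$ submatrix of $J_jB^{-1}$ has norm at most $C\sqrt{(q/n)\log(en/q)}$.*

**Proof.** Since $R^2/n\to m>d$, in (a) and (c) we may condition on an array $a$ with $dn/R^2\le\theta_1^2<1$.

(a) For each selection $w$, the tangential block of $J_w$ has the form $\theta G/\sqrt n$ with $|\theta|\le\theta_1$. If $\varepsilon_0$ is small, the first claim of Lemma 8 holds simultaneously for all selections in question, by a union bound. Since $B_wx^*=x^*$, on $\mathcal E$ they all satisfy $\det B_w>0$ and $\|B_w^{-1}\|\le C$.

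For a mixture $w$, draw a selection $\sigma$ with independent rows distributed according to $w$. The determinant and the adjugate are affine in each row. Hence

$$B_w^{-1}=\frac{\mathbb E_\sigma[\det B_\sigma\cdot B_\sigma^{-1}]}{\mathbb E_\sigma\det B_\sigma},$$

which is a convex combination of the $B_\sigma^{-1}$.

(b) The gaps are independent, and $\mathbb P(\gamma_i\le t)\le Ct$. By Markov's inequality, the bound $nt^{6/7}$ fails at some dyadic $t\le t_1$ with probability at most $Ct_1^{1/7}$. The law of large numbers handles the finitely many dyadic $t\in(t_1,1]$, with a constant independent of $t_1$. Now let $t_1\to0$.

(c) Each row of $J_j$ is either the corresponding row of $J_{w^*}$ or independent of $B$. Put $Q=J_{w^*}B^{-1}=B^{-1}-I$. We restrict to the event that $\|Q\|\le C$ and $|\operatorname{tr}Q|\le\sqrt n$, which holds w.h.p. by (a) and Lemma 8.

Fix vectors $b,b'$ of norm at most one. Given $B$, the independent rows contribute to $b^\top J_jB^{-1}b'$ a centered Gaussian variable of variance at most $C/n$. The other rows contribute $\tilde b^\top Qb'$, where $\tilde b$ is $b$ with some entries set to zero.

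The law of $Q$ and our event are invariant under conjugation by rotations $O$ that fix $x^*$. The function $O\mapsto\tilde b^\top OQO^\top b'$ is $C$-Lipschitz. Since $Qx^*=0$, its Haar mean is $\langle P\tilde b,Pb'\rangle\operatorname{tr}Q/(n-1)$. By concentration on the rotation group, our event and $|b^\top J_jB^{-1}b'|>t$ occur together with probability at most $Ce^{-cnt^2}$.

Take a union bound over all pairs of supports of size $q$ and over $1/4$-nets of the corresponding spheres. There are at most $e^{Cq\log(en/q)}$ pairs $(b,b')$. With a large constant in (c), the failure probability is at most $C\sum_qe^{-q\log(en/q)}\to0$. □

**Proof of Theorem 7.** (i) We have $\mathbb E^\pm\Delta=1$, and $\mathbb P^\pm(\Delta<0)\to0$ by Lemma 8. By (1) and Lemma 6(c),

$$\mathbb E\,\#\mathcal Z^\pm=1+2\,\mathbb E^\pm[|\Delta|;\Delta<0]\to1 .$$

It remains to show that both sets are nonempty w.h.p.

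Count the solutions of $Y(x)=t(1,\dots,1)^\top$ with $x\in S$ and $t>0$ by the Kac–Rice formula. The Jacobian is independent of the values $h_{ij}(x)$. On $[0,\infty)$, the density of $M$ is at most $k2^{1-k}$ times the normal density. The mean number of solutions is therefore at most $(k2^{1-k})^nd^{(n-1)/2}$ times its value for a single Gaussian matrix, and that value is $1$. By Lemma 5 the bound is at most $(d/m)^{n/2}$.

So w.h.p. the map $Y/|Y|\colon S\to S$ misses a point and has degree zero. Then both $Y/|Y|$ and $-Y/|Y|$ have fixed points.

By Lemma 6(c), it suffices to prove (ii) and (iii) for the planted zero.

(ii) Assume $\mathcal E$, the conclusions of Lemma 9, and $R^2\ge dn$. Let $\delta=\operatorname{dist}(x,x^*)$ be small. Let $\mathcal S(x)$ be the set of rows in which an index different from that of $w^*$ attains the minimum at $x$. Put

$$\nu_i(x)=\max_j|h_{ij}(x)-h_{ij}(x^*)|/R,\qquad\epsilon(x)^2=\sum_{i\in\mathcal S(x)}\nu_i(x)^2 .$$

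Then $\epsilon(x)\le|\nu(x)|\le C\delta$. For $i\in\mathcal S(x)$ we have $\gamma_i\le2R\nu_i(x)$. Taking $t=\delta^{7/10}$ in Lemma 9(b) gives

$$\#\mathcal S(x)\le Cn\big(t^{6/7}+\delta^2/t^2\big)\le Cn\delta^{3/5}.\tag{5}$$

Let $w$ be active at $x$. By (5), Lemma 9(a) applies to $w$. The vector $b=(h_w(x^*)-Y(x^*))/\lambda^*$ is supported in $\mathcal S(x)$, and $|b|\le2\epsilon(x)$.

The Newton step for $X$ with the mixture $w$ is the Newton step for the smooth field $Z(x)=P_xh_w(x)/\lambda^*$. The first two covariant derivatives of $Z$ are bounded by $C$. Let $\xi=\exp_{x^*}^{-1}x$ and $A=-PB_w|_{x^{*\perp}}$. After parallel transport to $x^*$,

$$Z(x)=Pb+A\xi+O(\delta^2),\qquad\nabla Z(x)=A+O(\delta).$$

Since $A^{-1}P=-PB_w^{-1}$, the step is defined and equals $-\xi+PB_w^{-1}b+O(\delta^2)$. The next iterate $x'$ therefore satisfies

$$x'-x^*=PB^{-1}b'+O(\delta^2),\qquad b'=b+(B-B_w)B_w^{-1}b .\tag{6}$$

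The vector $b'$ is again supported in $\mathcal S(x)$, and $|b'|\le C\epsilon(x)$. Hence

$$\operatorname{dist}(x',x^*)\le C\big(\epsilon(x)+\delta^2\big)\le C\delta .\tag{7}$$

This is not yet a contraction. The gain comes from the special form of the error in (6), which gives

$$\big(h_j(x')-h_j(x^*)\big)/\lambda^*=J_jB^{-1}b'+O(\delta^2).$$

Only the submatrix with rows $\mathcal S(x')$ and columns $\mathcal S(x)$ contributes to $\epsilon(x')$. By (5), (7) and Lemma 9(c),

$$\epsilon(x')\le C\delta^{3/10}\sqrt{\log(1/\delta)}\;\delta+C\delta^2\le C\delta^{5/4}.$$

Applying (7) at $x'$ bounds the following error by $C\delta^{5/4}$. For small $r$, part (ii) follows by induction.

(iii) We use Gaussian conditioning, as in [6]. Put $x_{-1}=x^*$, and let $x_0,x_1,\dots$ be the iterates. Reveal the values of the $h_{ij}$ at $x_{-1},\dots,x_{t_0}$ in order. Each point is determined by the values revealed before it. Gram–Schmidt orthogonalization of the tensors $x_t^{\otimes d}$ gives

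$$h_{ij}(x_t)=\langle\ell_t,g_{ij}\rangle,\qquad\langle\ell_t,\ell_{t'}\rangle=\langle x_t,x_{t'}\rangle^d .$$

Here the $g_{ij}\in\mathbb R^{t_0+2}$ are independent standard Gaussian vectors, and the $\ell_t$ are random unit vectors.

Let $M,M'$ be the minima of two standard Gaussian $k$-vectors with correlation $\rho$. Let $\alpha_l$ be the squared norm of the $l$th Hermite component of the minimum function. Then

$$\mathbb E(M-M')^2=2\sum_l\alpha_l(1-\rho^l)\le2(1-\rho)\sum_ll\alpha_l=2(1-\rho),$$

because the gradient of the minimum has norm one.

The law of large numbers holds uniformly over pairs of unit vectors in $\mathbb R^{t_0+2}$. Together with $1-\rho^d\le d(1-\rho)$, it gives, in probability,

$$|Y(x_t)|^2/n=m+o(1),\qquad|Y(x_t)-Y(x^*)|^2/n\le d\,|x_t-x^*|^2+o(1).$$

Thus $|x_{t+1}-x^*|^2\le(d/m)|x_t-x^*|^2+o(1)$, and a large fixed $t_0$ suffices. □

## 4 The nonsmooth Newton iteration at and above the threshold

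**Theorem 10.** *Let $X$ be the random minimum vector field, with fixed $k\ge2$ and $d\ge1$.*

(i) *Fix $\delta\in(0,\pi/2)$ with $m_k\cos^2\delta<d$. Then w.h.p. every zero $x^*$ lies within distance $\delta$ of a point where $X$ is not regular, and so $\varrho(x^*)\le\delta$. If $d\ge m_k$, this applies to every $\delta\in(0,\pi/2)$.*

(ii) *Let $d>m_k$. Fix a sufficiently small $\delta>0$ and any $L,\varepsilon>0$. Then w.h.p., for every zero $x^*$, the points admitting a Newton step of length at most $L$ form a fraction at most $\varepsilon$ of the sphere of radius $\delta$ about $x^*$.*

For (i), we show that the average of the normalized determinant over a small sphere is much smaller than the average of its absolute value. There may be exponentially many zeros, so for $d\ge2$ the failure probability has to be superexponentially small.

We begin with an estimate for the regularized logarithmic determinant

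$$F(A)=\tfrac12\log\det(AA^\top+\omega^2I),\qquad\omega=n^{-1/4}.$$

By interlacing, a perturbation of bounded rank, or the deletion of boundedly many rows and columns, changes $F$ by $O(\log(n+\|A\|+\|A'\|))$. Here $A'$ is the new matrix. A related self-averaging result, with polynomial failure probability, is [19, Theorem 6].

**Lemma 11.** *Fix $\theta,\eta\in(0,1)$. Let $A=A_0+DG/\sqrt n$ have size $N=n-O(1)$, where $D$ is diagonal with entries in $[\theta,1]$. Uniformly in the deterministic matrices $A_0$ and $D$:*

(a) *$\mathbb E\exp\frac12\big(F(A)-\log|\det A|\big)\le e^{o(n)}$.*

(b) *$\mathbb E\exp t\big(F(A)-\mathbb EF(A)\big)\le e^{t^2\sqrt n}$ for all real $t$.*

(c) *Let $A_0=zI$ with $z^2\le1-\eta$. If $D=I$, then $\mathbb EF(A)=n(z^2-1)/2+o(n)$. If $\operatorname{tr}D^2\le(1-\theta)N$, then $\mathbb EF(A)\le n(z^2-1)/2-cn$ for large $n$, where $c=c(\theta,\eta)$.*

**Proof.** Expansion in principal minors gives

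$$\frac{\det(AA^\top+\omega^2I)}{\det(AA^\top)}=\sum_{U\subset\{1,\dots,N\}}\omega^{2\#U}\prod_{q=1}^{\#U}\rho_{U,q}^{-2}.$$

Here the rows in $U$ are added to the other rows one at a time, and $\rho_{U,q}$ is the distance of the added row from the current span, which has codimension $q$. By Anderson's inequality, the conditional mean of $\rho_{U,q}^{-1/2}$ is at most $C(n/q)^{1/4}$. Taking fourth roots termwise bounds the mean in (a) by

$$\sum_j(C\omega^{1/2})^j(n^j/j!)^{5/4}\le\exp(C\omega^{2/5}n).$$

Part (b) holds because $F$ is $(2\omega)^{-1}$-Lipschitz in $G$.

Parts (a) and (b), with Jensen's inequality, give $2\,\mathbb EF(A)=\log\mathbb E(\det A)^2+o(n)$. Let $e_j$ be the elementary symmetric functions, and let $\beta\ge\operatorname{tr}D^2/N$. By Maclaurin's inequality,

$$\mathbb E(\det A)^2=\sum_j\frac{j!\,e_j(D^2)}{n^j}z^{2(N-j)}\le N!\Big(\frac\beta n\Big)^N\sum_{i\le N}\frac{(nz^2/\beta)^i}{i!}.$$

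For $D=I$ and $\beta=1$ equality holds, and the value is $e^{n(z^2-1)+o(n)}$. In the other case take $\beta=\max\{1-\theta,1-\eta\}\ge z^2$. The exponential rate then exceeds $z^2-1$ by at most $\log\beta+z^2(1/\beta-1)\le\log\beta+1-\beta<0$. □

We now fix the setting for two propositions. Fix $\delta\in(0,\pi/2)$ and $\eta\in(0,1)$, and condition $\mathbb P^\pm$ on an array $a$ with $|a|^2\le C_0n$. All bounds are uniform in $a$.

Let $\mu$ be the uniform probability measure on the sphere of radius $\delta$ about $x^*$. Put $z(x)=\lambda(x)/\sqrt{dn}$, and call $x$ a **bulk point** if $z(x)^2\le1-\eta$. We call a probability **small** if it is eventually at most $e^{-\kappa n}$, for *every* $\kappa$ when $d\ge2$ and for *some* $\kappa>0$ when $d=1$.

Sample a fixed number $p$ of independent points $x_l=\cos\delta\,x^*+\sin\delta\,u_l$ from $\mu$. Let $V=\operatorname{span}(x^*,u_1,\dots,u_p)$, and let $\Pi$ be the projection onto $V^\perp$. Let $\mathcal H$ be the $\sigma$-field generated by the $u_l$ and the restrictions $h_{ij}|_V$. It determines $z(x_l)$ and the almost surely unique active selection $w_l$ at $x_l$.

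Given $\mathcal H$, we can write $Dh_{w_l}(x_l)\Pi=\sqrt d\,G_l\Pi$ with jointly Gaussian standard $n\times n$ matrices $G_l$. Entries in different positions are independent. Corresponding entries in row $i$ of $G_l$ and $G_{l'}$ have covariance

$$\langle x_l,x_{l'}\rangle^{d-1}\,1\{w_l\text{ and }w_{l'}\text{ agree in row }i\}.\tag{8}$$

We also use that the average $\bar h=k^{-1}\sum_jh_j$ is independent of the differences $h_j-\bar h$, and that these differences determine all active selections.

**Lemma 12.** *Let $d\ge2$, $K>0$ and $q\in\mathbb N$, and put $\theta=\frac13\sin^2\delta$. Let $\Gamma$ be the Gram matrix of the $u_l$. For all large $p$, the following holds outside an event that depends only on the $u_l$ and has probability $O(e^{-Kn})$. We have $\|\Gamma\|\le C_K$, with $C_K$ independent of $p$. Moreover, there is a set $\mathcal I$ of $q$ indices such that, given $\mathcal H$,*

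$$G_l=\sqrt{1-\theta}\,G_l'+\sqrt\theta\,G_l''\qquad(l\in\mathcal I).\tag{9}$$

*The $G_l',G_l''$ are standard, and the $G_l''$ are independent of each other, of the $G_l'$, and of the $G_l$ with $l\notin\mathcal I$.*

**Proof.** The determinant of $\Gamma$ is a product of independent variables with laws $\mathrm{Beta}(\frac{n-l}2,\frac{l-1}2)$, $2\le l\le p$. So $\mathbb E(\det\Gamma)^{-n/4}=O(1)$, and we may assume $\det\Gamma\ge e^{-4K}$.

Since $\operatorname{tr}\Gamma=p$, the eigenvalues $t_i$ of $\Gamma$ satisfy $\sum(t_i-1-\log t_i)\le4K$. They therefore lie in $[1/C_K,C_K]$, and at most $C_K$ of them are below $1/2$. Thus $\Gamma^{-1}\preceq2I+E$ with $E\succeq0$ and $\operatorname{tr}E\le C_K^2$.

Take $p\ge qC_K^2$, and let $\mathcal I$ index the $q$ smallest diagonal entries of $E$. The $\mathcal I$-block of $\Gamma^{-1}$ is at most $3I$. By Schur complementation, $\Gamma\succeq\frac13\operatorname{diag}(1_{\mathcal I})$. Hence the Gram matrix of the $x_l$ dominates $\theta\operatorname{diag}(1_{\mathcal I})$.

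Since $d\ge2$, the matrix (8) is the entrywise product of this Gram matrix with a correlation matrix. So it also dominates $\theta\operatorname{diag}(1_{\mathcal I})$, which gives (9). □

**Proposition 13.** *The probability is small that $X$ is regular on the sphere of radius $\delta$ about $x^*$ while the bulk points have $\mu$-measure at least $1/2$.*

**Proof.** At points with a unique active selection, put $A(x)=-\nabla X(x)/\sqrt{dn}$ and

$$\mathcal D(x)=e^{-n(z(x)^2-1)/2}\det A(x)\cdot1\{x\text{ is a bulk point}\}.$$

The map $\nabla X$ is upper semicontinuous with compact convex values. If $X$ is regular on the connected sphere, $\det A$ therefore has constant sign there, and

$$\Big|\int\mathcal D\,d\mu\Big|=\int|\mathcal D|\,d\mu .\tag{10}$$

*Upper bound for the left side.* For even $p$ we have $\mathbb E(\int\mathcal D\,d\mu)^p=\mathbb E\prod_l\mathcal D(x_l)$. Now

$$\det A(x_l)=\det\Big(x_lx_l^\top+\big(z(x_l)I-Dh_{w_l}(x_l)/\sqrt{dn}\big)P_{x_l}\Big).$$

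Given $\mathcal H$, this is affine in each row of $G_l$. The matrix on the right agrees with $z(x_l)I-G_l/\sqrt n$ on $V^\perp$.

By $|\det|\le e^F$, interlacing and Lemma 11(b),(c), the conditional $L^p$ norm of $\mathcal D(x_l)$ is at most $\Xi e^{o(n)}$. Here $\Xi$ is a polynomial in $n$ and the norms of the $h_{ij}|_V$, so its moments grow polynomially in $n$. If $G_l$ is replaced by $DG$, with $D$ as in the second case of Lemma 11(c), the bound improves to $\Xi e^{-cn+o(n)}$.

Let $d\ge2$. In (9), integrate out the $G_l''$. Their rows are independent and centered, so this replaces $G_l$ by $\sqrt{1-\theta}\,G_l'$ for $l\in\mathcal I$. Hölder's inequality gives

$$\mathbb E\Big(\int\mathcal D\,d\mu\Big)^p\le\big(e^{-cqn}+e^{-Kn/2}\big)e^{o(n)},$$

with $c$ independent of $p$, $q$ and $K$.

Let $d=1$, and take $p=2$. Outside an exponentially unlikely event, $|\langle u_1,u_2\rangle|\le1/2$. At least half the rows of $a$ have squared norm at most $2C_0$. In each of these rows, $w_1$ and $w_2$ disagree with probability at least $c$, independently. So they disagree in at least $cn$ rows, again outside an exponentially unlikely event. By (8), these rows of $G_1$ are independent of $G_2$. Integrating out half of their variance gives $\mathbb E(\int\mathcal D\,d\mu)^2\le e^{-cn}$.

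In both cases the $p$th moment is at most $e^{-2\kappa n}$ for a suitable $p$, with $\kappa$ as in the definition of "small". For $\varepsilon=\kappa/(2p)$, Markov's inequality gives

$$\mathbb P\Big(\Big|\int\mathcal D\,d\mu\Big|\ge e^{-2\varepsilon n}\Big)\le e^{-\kappa n}.\tag{11}$$

*Lower bound for the right side.* Keep this $\varepsilon$, and call a bulk point *deficient* if $|\mathcal D(x)|<e^{-\varepsilon n}$. Choose a new value of $p$. The probability that the deficient points have measure at least $1/4$ is at most $4^p$ times the probability that $x_1,\dots,x_p$ are all deficient.

Let $v\in V\cap x_l^\perp$ be a unit vector. Given $a$, each coordinate of $D\bar h(x_l)v$ has variance at least

$$\big(d-d^2\cos^{2d-2}\delta\,\sin^2\delta\big)/k\ \ge\ d\cos^{2d}\delta/k .$$

Given the differences $h_j-\bar h$, the restriction of $\Pi A(x_l)$ to $V\cap x_l^\perp$ thus has an independent Gaussian summand with entries of variance $c/n$. It is a matrix with $p$ columns and $n-p-1$ rows. Outside an event of probability $n^{-cn}$, each column has distance at least $1/n$ from the span of the preceding ones. In that case

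$$|\det A(x_l)|\ge n^{-p}|\det A_l'| .$$

Here $A_l'$ is the square matrix obtained by restricting $A(x_l)$ to $V^\perp$ and projecting away from $A(x_l)(V\cap x_l^\perp)$.

By interlacing and Lemma 11(b),(c), at bulk points we have $F(A_l')\ge n(z(x_l)^2-1)/2-\varepsilon n/4$, outside a superexponentially unlikely event. So, apart from these events, a deficient point $x_l$ satisfies

$$F(A_l')-\log|\det A_l'|\ge\varepsilon n/2 .\tag{12}$$

For $d=1$, take $p=1$ and condition on $\mathcal H$. By Lemma 11(a), (12) has probability at most $e^{-\varepsilon n/4+o(n)}$.

For $d\ge2$, condition on everything except the $G_l''$ in (9). The events (12) for $l\in\mathcal I$ are then independent, and each obeys the same bound. Since $q$ and $K$ are arbitrary, the total probability is small.

Outside an event of small probability, bulk measure at least $1/2$ therefore implies $\int|\mathcal D|\,d\mu\ge\frac14e^{-\varepsilon n}$. Together with (10) and (11), this proves the proposition. □

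**Proposition 14.** *Let $d\ge2$, $L\ge1$ and $\varepsilon>0$. The probability is small that $\mathcal E$ holds and the bulk points admitting a Newton step of length at most $L$ have $\mu$-measure at least $\varepsilon$.*

**Proof.** As before, it suffices to bound the probability that $\mathcal E$ holds and all of $x_1,\dots,x_p$ are such points.

We use the following fact [21, Sec. 3]. For $z^2\le1-\eta$, the singular value distribution of $zI-G/\sqrt n$ converges to a law that gives mass at least $c(\eta)\zeta$ to $[0,\zeta]$ for all small $\zeta$.

Fix a small $\zeta$ and a finite $\zeta$-net of the bulk values of $z$. By Gaussian concentration, outside an event of probability $e^{-cn^2}$, each matrix $zI-\Pi G_l\Pi/\sqrt n$ on $V^\perp$, with $z$ in the net, has at least $n'=\lceil c_0\zeta n\rceil$ singular values below $\zeta$. Here $c_0=c_0(\eta)$.

Let $v$ be the Newton step at $x_l$, and let $v_V$ be its component in $V$. Applying $\Pi$ to the Newton equation gives

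$$\Pi\big(Y(x_l)+Dh_{w_l}(x_l)v_V\big)=\sqrt{dn}\,\big(z(x_l)I-\Pi G_l\Pi/\sqrt n\big)\Pi v .$$

Round $z(x_l)$ to the net. Round $v_V$ to a point $v_l$ of a $\zeta$-net of the $L$-ball in $V\cap x_l^\perp$. Let $\Pi_l$ project onto the $n'$ left singular vectors with smallest singular values, for the rounded $z$. On $\mathcal E$ we get

$$|\Pi_lb_l|\le CL\zeta\sqrt n,\qquad b_l=Y(x_l)+Dh_{w_l}(x_l)v_l ,\tag{13}$$

with $C$ independent of $p$. The number of roundings does not depend on $n$, so we fix one.

Condition on the $u_l$, the differences $h_j-\bar h$ and the $G_l$. Each coordinate of $\bar h|_V$ is then, up to a shift and the factor $k^{-1/2}$, a standard Gaussian element of the space $\mathcal K$ of forms on $V$ that vanish at $x^*$. Here $\mathcal K$ carries the inner product of symmetric tensors, and the coordinates are independent. Up to a shift, $b_l$ is obtained by applying to each coordinate the functional

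$$\ell_l(f)=f(x_l)+Df(x_l)v_l,\qquad\|\ell_l\|\le CL .$$

Consider $f_l=\langle u_l,\cdot\rangle^d$ and $\tilde f_l=\langle x^*,\cdot\rangle^{d-1}\langle u_l,\cdot\rangle$. Both lie in the unit ball of $\mathcal K$. With $t=\langle u_l,v_l\rangle$,

$$\ell_l(f_l)=\sin^{d-1}\delta\,(\sin\delta+dt),$$

$$\ell_l(\tilde f_l)=\cos^{d-3}\delta\,\big(\cos^2\delta\sin\delta+(\cos^2\delta-(d-1)\sin^2\delta)\,t\big).$$

Where the first expression vanishes, the second equals $(1-1/d)\cos^{d-3}\delta\sin\delta>0$. So one of them always has modulus at least $c_1=c_1(\delta)>0$.

By Lemma 12 we may assume that the Gram matrices of $(f_l)$ and $(\tilde f_l)$ have norm at most $C_K$. The squared norms of the projections of these forms onto any subspace of dimension at most $q$ then sum to at most $2C_Kq$. If $p$ is large, both projections are so short for some $l$ that $\ell_l$ has distance at least $c_1/2$ from the subspace.

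Choosing indices greedily, we find $q$ of the vectors $b_l$, each with conditional covariance at least $c_1^2I/(4k)$ given the preceding ones. For each of them, a volume bound shows that (13) has conditional probability at most

$$\big(CL\zeta\sqrt{n/n'}\big)^{n'}\le\big(C'L\sqrt\zeta\big)^{n'} .$$

The constant $C'$ does not depend on $\zeta$, $q$, $K$ or $p$. Choose $\zeta$ so that this bound is at most $e^{-n'}$. The total probability is then $O(e^{-qc_0\zeta n}+e^{-Kn})$, with $q$ and $K$ arbitrary. □

**Proof of Theorem 10.** (i) Under $\mathbb P^\pm$, draw $x=\cos\delta\,x^*+\sin\delta\,u$ from $\mu$. The entries of $Y(x)$ are independent copies of $M$. Given $a$, the vector $Y(x)$ is independent of $u$. Moreover,

$$|\lambda(x)|\le\cos\delta\,|Y(x)|+|u^\top Y(x)| .$$

Since $m\cos^2\delta<d$, there is $\eta_0>0$ such that $z(x)^2\le1-\eta_0$ outside an event of probability $e^{-cn}$. By Markov's inequality,

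$$\mathbb P^\pm\big(\mu\{z^2\le1-\eta_0\}<1/2\big)\le2e^{-cn}.$$

Note that $z(x^*)^2=s$. For $s\ge1-2\eta$, Lemma 6(a) gives $W^2\le3ne^{2n\psi(1-2\eta)}$. Choose $\eta\le\eta_0$ so small that $2\psi(1-2\eta)<c$. By (3), w.h.p. every zero with $z^2\ge1-2\eta$ has bulk points on at least half of its sphere of radius $\delta$.

For the other zeros we use that $z$ is $C$-Lipschitz on $\mathcal E$. For some fixed $\delta'\le\delta$, their closed balls of radius $\delta'$ consist of bulk points.

Now apply Proposition 13 with the radii $\delta$ and $\delta'$. On $\mathcal E$, the array of values at every zero satisfies $|a|^2\le C_0n$. By (3), the probability that some zero has only regular points within distance $\delta$ is at most

$$o(1)+Ce^{-\kappa n/2}\,\mathbb EW .$$

This tends to zero by Lemma 6(b), both for $d=1$ and for $d\ge2$.

(ii) Since $s\to m/d<1$, we have $\mathbb P(s\ge1-2\eta)\le e^{-cn}$ with one constant $c$ for all small $\eta$. As above, (3) shows that for small $\eta$, w.h.p. every zero satisfies $z^2<1-2\eta$. On $\mathcal E$, all points within a small fixed distance of a zero are then bulk points. The claim follows from Proposition 14, (3) and Lemma 6(b). □

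Theorem 10 rules out a convergence guarantee on balls of fixed radius when $d\ge m_k$. It does not estimate the volume of a region of attraction, and it does not exclude that an iteration leaves the ball and converges later.

## 5 Examples

### 5.1 Piecewise linear vector fields

Let $d=1$, so that $Y(x)=\min\{B_1x,\dots,B_kx\}$ with independent Gaussian matrices $B_j$. This is the form of the numerical example in [14]. By Lemma 5, the threshold lies between two and three matrices.

For $k\ge3$, the problem $Y(x)=\lambda x$ has w.h.p. exactly two unit eigenvectors. By Theorems 7 and 10, their radii of convergence satisfy

$$r\le\varrho(x^\pm)\le\arccos\big(m_k^{-1/2}\big)+o(1).$$

Under the planted law, a typical point at a fixed distance from the zero has a different active index in a positive fraction of the rows. So in high dimension, fast convergence begins long before the active piece has been identified.

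For $k=2$ the equation is the complementarity problem

$$0\le(B_1-\lambda I)x\ \perp\ (B_2-\lambda I)x\ge0 ,$$

and $m_2=1=d$. Here $M^2$ has the law of $g_1^2$, so (1) gives exactly the same mean number of zeros as for a single Gaussian matrix. By [9] this number is asymptotic to $2\sqrt{2n/\pi}$. By Theorem 10, all radii of convergence tend to zero in probability. Zeros always exist for odd $n$, by the hairy ball theorem.

### 5.2 Higher degrees

Numerically, $m_5\approx1.80$, $m_6\approx2.02$, $m_{12}\approx2.98$ and $m_{13}\approx3.10$. Thus six quadratic maps give a radius independent of the dimension, while five do not. For cubic maps the change occurs between twelve and thirteen. Since $m_k\sim2\log k$, degree $d$ requires $k=e^{d/2+o(d)}$ maps.

For $d>m_k$, formula (1), Lemma 11 and Jensen's inequality show that the mean number of zeros is at least $\exp(n\psi(m_k/d)-o(n))$. The radius of convergence therefore collapses at the same threshold at which the mean number of zeros changes from asymptotically two to exponentially large.
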